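\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\PP{{\mathfrak P}}
\def\ep{\varepsilon}
\def\TV{{\rm TV}}

\begin{document}

\title[Dimension-free Cram\'er-Wold theorem]
{A DIMENSION-FREE CRAM\'ER-WOLD THEOREM \\
FOR NORMALIZED ZOLOTAREV DISTANCES \\ OF ORDER AT LEAST TWO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\zeta_p$ be the Zolotarev distance on $\R^d$ of an integer order $p \geq 2$,
defined by test functions whose partial derivatives of order $p$ are bounded by one.
Under a bound on a moment of order $q>p$, the normalized distance $d^{-p/2}\zeta_p$
is shown to be controlled by one dimensional projections uniformly in $d$. This is
false for $p=1$. The optimal modulus is found for all $d \geq 2$ at once, up to
factors depending on $p$ and $q$ only.
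\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
The Cram\'er-Wold theorem \cite{C-W} reduces weak convergence on $\R^d$ to weak
convergence on the line. Write $\mu_\theta$ for the distribution of
$\left<x,\theta\right>$ under a probability measure $\mu$. A quantitative form of the
theorem should say how close $\mu$ and $\nu$ are, given that $\mu_\theta$ and
$\nu_\theta$ are $\ep$-close for every unit vector $\theta$.

For the Kantorovich distance $W$ and measures on the unit ball, the answer in a fixed
dimension is known. Improving a bound of Hahn and Quinto \cite{H-Q}, Bobkov and G\"otze
\cite{B-G1} proved that $W(\mu,\nu) \leq 18\,\ep^{2/(d+2)}$. Niles-Weed and Shkrob
\cite{NW-S} showed that this exponent is optimal for every $d \geq 2$. The optimal
exponent for distances averaged over $\theta$ is due to Carlier, Figalli, M\'erigot and
Wang \cite{C-F-M-W}, and Zighem \cite{Zi} has extended both results to transport
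distances of higher orders. All these exponents tend to zero as the dimension grows.
The bound for $W$, for instance, is informative only when $\ep$ is exponentially small
in $d$.

Bobkov and G\"otze \cite{B-G2} also treated the ideal metrics of Zolotarev \cite{Zo},
and we use their definition. For an integer $p \geq 1$, let $U_p$ be the class of
$C^\infty$-smooth functions on $\R^d$ all of whose partial derivatives of order $p$
take values in $[-1,1]$. (Allowing $C^p$-smooth functions changes nothing.) Put
$$
\zeta_p(\mu,\nu) = \sup_{u \in U_p} \Big|\int u\,d(\mu - \nu)\Big|, \qquad
M_p(\mu,\nu) = \sup_{|\theta| = 1} \zeta_p(\mu_\theta,\nu_\theta),
$$
where $|\cdot|$ is the Euclidean norm. Let $\PP_q(1)$ consist of the probability measures
with $\int |x|^q\,d\mu \leq 1$, and $\PP_\infty(1)$ of those supported on the unit ball.
Other moment bounds are covered by scaling. The main result of \cite{B-G2} states that,
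on $\PP_q(1)$ with $q>p$,
\begin{equation}\tag{1.1}
\zeta_p(\mu,\nu) \leq (cd)^p\,M_p(\mu,\nu)^{\beta_q}, \qquad
\beta_q = \frac{2p}{2p + dq/(q-p)}.
\end{equation}
This should be compared with the bound
\begin{equation}\tag{1.2}
\zeta_p(\mu,\nu) \leq \frac{2}{p!}\,d^{p/2},
\end{equation}
which follows from Taylor's formula as soon as $M_p$ is finite
(\cite{B-G2}, Corollary 2.4). The order $d^{p/2}$ is attained by measures on the main
diagonal. For fixed $p$ and large $d$, (1.1) improves upon (1.2) only when
$\log(1/M_p)$ is at least of order $d \log d$.

Here we ask whether the required accuracy has to depend on the dimension at all.
Does the smallness of $M_p$ force the normalized distance $d^{-p/2}\zeta_p$ to be small,
uniformly in $d$? It turns out that it does, precisely when $p \geq 2$.

\vskip4mm
{\bf Theorem 1.1.} {\sl Let $p \geq 2$. If $\mu$ and $\nu$ are supported on the unit
ball of $\R^d$ and $M = M_p(\mu,\nu) \in (0,1)$, then
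$$
\zeta_p(\mu,\nu) \, \leq \, 2\,\Big(\frac{2d}{\log(1/M)}\Big)^{p/2}.
$$
}

The logarithm and its power are optimal, and compact support may be replaced with
a moment condition. In fact, one can describe the whole transition from this bound to
a H\"older bound. Define
$$
\Omega_{p,q,d}(\ep) = \sup\big\{\zeta_p(\mu,\nu): \ \mu,\nu \in \PP_q(1) \
{\rm on} \ \R^d, \ \ M_p(\mu,\nu) \leq \ep\big\}.
$$

\vskip2mm
{\bf Theorem 1.2.} {\sl Let $p \geq 2$ and $p < q \leq \infty$. For all $d \geq 2$ and
$0 < \ep \leq \frac{1}{2}$,
\begin{equation}\tag{1.3}
c\,\Big(1 + \frac{d}{\log(1/\ep)}\Big)^{p/2} \ep^\beta \, \leq \, \Omega_{p,q,d}(\ep)
\, \leq \, C\,\Big(1 + \frac{d}{\log(1/\ep)}\Big)^{p/2} \ep^\beta, \qquad
\beta = \frac{2p}{2p+d},
\end{equation}
where $c>0$ depends on $p$ only, and $C$ on $p$ and $q$ only.
}

\vskip4mm
Thus the modulus has order $(d/\log(1/\ep))^{p/2}$ for $\ep \geq e^{-d}$. For
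$\ep \leq e^{-d}$ it has order $\ep^\beta$, with no dimensional factor. The exponent
$\beta$ is larger than $\beta_q$ for every finite $q$.

Unlike $M_p$, the distance $\zeta_p$ depends on the coordinate system. Taking the worst
one, we get a metric which is uniformly equivalent to $M_p$ in all dimensions
simultaneously. Below $O\mu$ denotes the image of $\mu$ under a linear map $O$.

\vskip4mm
{\bf Corollary 1.3.} {\sl Let $q > p \geq 2$. If $\mu,\nu \in \PP_q(1)$ and
$M = M_p(\mu,\nu) \in (0,1)$, then
$$
M \, \leq \, d^{-p/2} \sup_O\, \zeta_p(O\mu,O\nu) \, \leq \,
C \Big(\log \frac{1}{M}\Big)^{-p/2},
$$
where $O$ runs over the orthogonal maps of $\R^d$, and $C$ depends on $p$ and $q$ only.
}

\vskip4mm
No such statement holds for $p=1$.

\vskip4mm
{\bf Proposition 1.4.} {\sl For every $d \geq 4$, there are probability measures on the
unit ball of $\R^d$ such that $M_1(\mu,\nu) \leq e^{-d}$ and
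$\zeta_1(\mu,\nu) \geq c\sqrt{d}$, where $c>0$ is absolute.
}

\vskip4mm
The reason for the difference is as follows. Add Gaussian noise with a small variance
$t$ in each coordinate. For large $d$ this moves a point far outside the unit ball, and
it may change the mean of a function in $U_1$ by an amount of order $d\sqrt{t}$. This is
much larger than the scale $\sqrt{d}$ in (1.2). For $p \geq 2$, cancellation reduces the
error of a suitable Gaussian smoothing to $(td)^{p/2}$, a small fraction of $d^{p/2}$.
We then show that, after smoothing with a fixed $t$, projections control even the total
variation distance uniformly in $d$ (Proposition 4.1). The definition of $U_p$ through
partial derivatives matters here. With the operator norm of the $p$-th differential in
their place, the modulus is of order $\ep^\beta$ throughout (Remark 8.1).

\vskip2mm
{\sl Contents}:

\vskip2mm
1. Introduction.

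2. Moment tensors.

3. Smoothing.

4. Total variation of smoothed measures.

5. Special weights.

6. Measures carried by rays.

7. Proof of Theorem 1.1.

8. Proof of Theorem 1.2.

\vskip2mm
\noindent
Section 7 relies on Lemmas 2.1, 3.1 and 3.2 only.

\vskip7mm
\section{{\bf Moment Tensors}}

\noindent
In Sections 2--4 we assume that $p \geq 2$, that $\mu,\nu \in \PP_p(1)$, and that
$M = M_p(\mu,\nu)$ is finite. We write
$$
\lambda = \mu - \nu, \qquad \rho = \mu + \nu, \qquad
\widehat\lambda(\xi) = \int e^{i\left<\xi,x\right>}\,d\lambda(x), \qquad
T_n = \int x^{\otimes n}\,d\lambda(x).
$$
Tensors are measured in the Hilbert-Schmidt norm $\|\cdot\|$, and $\nabla^n u$ is the
tensor of all derivatives of order $n$. Note that
\begin{equation}\tag{2.1}
\|T_n\|^2 = \int\!\!\!\int \left<x,y\right>^n d\lambda(x)\,d\lambda(y).
\end{equation}
The inner integral involves a single projection. This leads to bounds without
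dimensional factors, at the price of a square root.

\vskip4mm
{\bf Lemma 2.1.} {\sl We have $T_n = 0$ for $n<p$, and
\begin{equation}\tag{2.2}
|\widehat\lambda(\xi)| \leq M |\xi|^p, \qquad \|T_p\|^2 \leq 2\,p!\,M, \qquad
\|T_p\| \leq p^p d^{p/2} M.
\end{equation}
If $\mu$ and $\nu$ are supported on the unit ball, then also
\begin{equation}\tag{2.3}
\|T_{p+k}\|^2 \leq 2M\,\frac{(p+k)!}{k!}, \qquad k \geq 0.
\end{equation}
}

{\bf Proof.} Put $F_n(y) = \int \left<x,y\right>^n d\lambda(x)$, so that
$\|T_n\|^2 = \int F_n\,d\lambda$ by (2.1). For $n<p$, every multiple of $z^n$ is a test
function on the line. Hence $F_n = 0$ and $T_n = 0$. The test functions
$|\xi|^{-p}\cos(|\xi| z + a)$, $a \in \R$, give the first bound in (2.2).

The test function $z^p/p!$ gives $|F_p(y)| \leq p!\,M|y|^p$, and integration over $\rho$
yields the second bound. By polarization, each entry of $T_p$ is an average of numbers
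$\pm F_p(y)/p!$ with $|y| \leq p$. This yields the third one.

Finally, the restriction of $\frac{k!}{(p+k)!}\,z^{p+k}$ to $[-1,1]$ extends to a
$C^p$-smooth test function on the line. So, in the compactly supported case,
$|F_{p+k}(y)| \leq M(p+k)!/k!$ for $|y| \leq 1$, and (2.3) follows.
\qed

\vskip7mm
\section{{\bf Smoothing}}

\noindent
Let $Z$ be a standard normal vector in $\R^d$, let $\gamma_t$ be the distribution of
$\sqrt{t}\,Z$, and put
$$
P_t u(x) = \E\,u(x + \sqrt{t}\,Z), \qquad Q_t = (I - P_t)^r, \qquad r = \lceil p/2 \rceil.
$$
Such differences are a standard tool of approximation theory. The operator
\begin{equation}\tag{3.1}
I - Q_t = \sum_{l=1}^r (-1)^{l+1} \binom{r}{l} P_{lt}
\end{equation}
takes over the role of the compactly supported signed kernels in \cite{B-G2}.
The next lemma is the step which breaks down for $p=1$.

\vskip4mm
{\bf Lemma 3.1.} {\sl If $p \geq 2$ and $u \in U_p$, then
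$\sup_x |Q_t u(x)| \leq 2^{-1/2}\,(td)^{p/2}$ for all $t>0$.
}

\vskip4mm
{\bf Proof.} If a smooth function $v$ and its derivatives up to order two grow at most
polynomially, the heat equation gives
\begin{equation}\tag{3.2}
(I - P_t)v = -\frac{t}{2}\,A_t \Delta v, \qquad A_t = \frac{1}{t}\int_0^t P_s\,ds.
\end{equation}
Here $A_t$ is a convolution with a probability measure. With $k = \lfloor p/2 \rfloor$,
it follows that
$$
Q_t u = (-t/2)^k\, A_t^k\,(I - P_t)^{r-k}\,\Delta^k u,
$$
and $\Delta^k u$ is a sum of $d^k$ partial derivatives of $u$ of order $2k$.
For even $p$ we get $|Q_t u| \leq (td/2)^{p/2}$, which suffices.

Let $p = 2k+1 \geq 3$. Each of the $d^k$ summands has the form $\partial_i v$, where $v$
is a partial derivative of $u$ of order $p-2$. Since $v \in U_2$, the function
$g = (I-P_t)v$ satisfies $|\partial_i^2 g| \leq 2$ and, by (3.2), $|g| \leq td/2$.
We now use Landau's argument. Taylor's formula for $g(x+he_i) - g(x-he_i)$ shows that
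$$
|\partial_i g(x)| \leq \frac{td}{2h} + h, \qquad h>0.
$$
The choice $h = \sqrt{td/2}$ gives $|(I-P_t)\,\partial_i v| \leq 2\sqrt{td/2}$. Therefore
$|Q_t u| \leq 2\,(td/2)^{p/2}$, and $2^{1-p/2} \leq 2^{-1/2}$.
\qed

\vskip4mm
{\bf Lemma 3.2.} {\sl For $u \in U_p$, $s>0$ and $x \in \R^d$,
$$
\sum_{k=0}^\infty \frac{s^k}{k!}\,\|\nabla^{p+k} P_s u(x)\|^2 \leq d^p.
$$
}

{\bf Proof.} For a bounded function $f$, the coefficients of
$z \mapsto f(x+\sqrt{s}\,z)$ in the orthonormal Hermite basis are
$s^{|\alpha|/2} D^\alpha P_s f(x)/\sqrt{\alpha!}$. So Parseval's identity reads
$\sum_k \frac{s^k}{k!}\,\|\nabla^k P_s f(x)\|^2 = P_s(f^2)(x)$.
Apply it to the $d^p$ entries of $\nabla^p u$ and add the results.
\qed

\vskip4mm
To handle unbounded supports, we smooth at many scales rather than truncate the test
function. (A related multiscale bound for transport distances on a ball is given in
\cite{Zi}.) Put
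$$
V(s) = \|\lambda * \gamma_s\|_{\TV},
$$
where the total variation norm is the $L^1$-norm of the density.
Suppose that $q = p + \eta$ with $0 < \eta \leq 1$. Given $0 < t \leq 1$, let
$s_j = 2^j t$, and let $J \geq 0$ be the least integer with $s_J \geq t^{-p/\eta}$. Then
\begin{equation}\tag{3.3}
J \leq C_{p,q} \log(2/t), \qquad \sum_{0 \leq j<J} s_j^{p/2} \leq 2\,t^{-p^2/(2\eta)}.
\end{equation}

\vskip2mm
{\bf Proposition 3.3.} {\sl If $\mu,\nu \in \PP_q(1)$ with $q$ as above, then for
$0<t\leq 1$,
$$
\zeta_p(\mu,\nu) \, \leq \, C_p\, d^{p/2}
\Big(t^{p/2} + \|T_p\| + \sum_{0 \leq j<J} s_j^{p/2}\,V(s_j)\Big).
$$
}

{\bf Proof.} For $u \in U_p$, write
$$
u = Q_t u + \sum_{0 \leq j<J} (Q_{2s_j} - Q_{s_j})u + (I - Q_{s_J})u
$$
and integrate over $\lambda$. The first term is covered by Lemma 3.1. Since
$Q_{2s} = (I+P_s)^r Q_s$, we have
$$
(Q_{2s} - Q_s)u = P_s g, \qquad g = \sum_{l=1}^r \binom{r}{l} P_{(l-1)s}\,Q_s u.
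$$
By the same lemma, $|g| \leq 2^r (sd)^{p/2}$. Hence
$|\int P_s g\,d\lambda| \leq 2^r (sd)^{p/2}\,V(s)$.

By (3.1), it remains to consider $w = P_s u$ with $s \geq s_J$. Lemma 3.2 gives
$\|\nabla^p w\| \leq d^{p/2}$ and $\|\nabla^{p+1} w\| \leq d^{p/2}s^{-1/2}$ everywhere.
So $w(x)$ differs from its Taylor polynomial of degree $p$ at the origin by at most
$$
d^{p/2}\,|x|^p \min(1,|x|\,s^{-1/2}) \, \leq \, d^{p/2}\,|x|^q\,s^{-\eta/2}
\, \leq \, d^{p/2}\,|x|^q\,t^{p/2}.
$$
The integral of this polynomial over $\lambda$ equals
$\left<\nabla^p w(0),T_p\right>/p!$, by Lemma 2.1. Thus
$|\int w\,d\lambda| \leq d^{p/2}(\|T_p\| + 2t^{p/2})$.
\qed

\vskip7mm
\section{{\bf Total Variation of Smoothed Measures}}

\noindent
We need two bounds on $V(s)$, one for each regime of Theorem 1.2.
The first does not involve the dimension.

\vskip4mm
{\bf Proposition 4.1.} {\sl There is $A>0$ depending on $p$ only such that, for any
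integer $m \geq 1$ and any $s \geq 1/m$,
$$
V(s) \, \leq \, 3\,\rho\{|x|^2 > ms\} + 4\,e^{-m/2} + e^{Am} M.
$$
}

The proof starts from the second moment identity for Gaussian mixtures (cf. \cite{I-S}).
For a signed measure $\alpha$ with $\int e^{a|x|^2/2}\,d|\alpha| < \infty$, put
$$
K_a(\alpha) = \int\!\!\!\int e^{a\left<x,y\right>}\,d\alpha(x)\,d\alpha(y)
= \sum_{n=0}^\infty \frac{a^n}{n!}\,\Big\|\int x^{\otimes n}\,d\alpha\Big\|^2.
$$
The density of $\alpha * \gamma_s$ with respect to $\gamma_s$ is
$\int e^{\left<x,z\right>/s - |x|^2/(2s)}\,d\alpha(x)$, and its squared
$L^2(\gamma_s)$-norm is $K_{1/s}(\alpha)$. As the series is monotone in $a$, we get
\begin{equation}\tag{4.1}
\|\alpha * \gamma_s\|_{\TV}^2 \leq K_a(\alpha), \qquad a \geq 1/s.
\end{equation}
Moment tensors, as well as the projection onto leading eigenvectors used below, are
familiar from the estimation of Gaussian mixtures (\cite{D-W-Y-Z}, \cite{V-W}).
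The difficulty here is that the restriction of $\lambda$ to a ball need not have
projections as small as those of $\lambda$. We therefore build a cutoff out of
Gaussian functions.

\vskip4mm
{\bf Proof of Proposition 4.1.} Let $B = \{|x|^2 \leq ms\}$ and
$\tau = \rho(\R^d \setminus B)$.

\vskip2mm
{\sl Step 1: Reduction of the dimension.}
The matrix $\int x \otimes x\,d\rho$ has eigenvalues
$\sigma_1 \geq \sigma_2 \geq \dots \geq 0$ with sum at most 2. Put
$D = \lceil m^2 e^{4m} \rceil$. Let $\Pi$ be the orthogonal projection onto the span of
the first $D$ eigenvectors, with $\Pi = I$ if $d \leq D$. Writing $x^\perp = x - \Pi x$,
we have
$$
\int\!\!\!\int \langle x^\perp,y^\perp \rangle^2\,d\rho\,d\rho
= \sum_{i>D} \sigma_i^2 \leq \frac{4}{D}, \qquad {\rm so} \qquad
\int\!\!\!\int |\langle x^\perp,y^\perp \rangle|\,d\rho\,d\rho \leq \frac{4}{\sqrt{D}}.
$$
Let $\lambda_B$ be the restriction of $\lambda$ to $B$. Since
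$\left<x,\Pi y\right> = \left<\Pi x,y\right> = \left<\Pi x,\Pi y\right>$,
$$
K_{1/s}(\lambda_B - \Pi\lambda_B) = \int_B\int_B
\big(e^{\left<x,y\right>/s} - e^{\left<\Pi x,\Pi y\right>/s}\big)\,d\lambda(x)\,d\lambda(y).
$$
Both exponents are at most $m$, and they differ by $\langle x^\perp,y^\perp \rangle/s$.
So this integral does not exceed $4e^m/(s\sqrt{D}) \leq 4e^{-m}$. By (4.1), the measure
$\lambda' = \Pi\lambda$ satisfies
\begin{equation}\tag{4.2}
\|(\lambda - \lambda') * \gamma_s\|_{\TV} \leq 2\tau + 2e^{-m/2}.
\end{equation}

{\sl Step 2: Gaussian weights.}
For $a \geq 1/s$, let $d\alpha_a = e^{-a|x|^2/2}\,d\lambda'$. By (4.1) and (2.2),
\begin{equation}\tag{4.3}
\begin{aligned}
\|\alpha_a * \gamma_s\|_{\TV}^2
& \leq \int\!\!\!\int e^{-a|x-y|^2/2}\,d\lambda'(x)\,d\lambda'(y)
= \E\,|\widehat\lambda(\sqrt{a}\,\Pi Z)|^2 \\
& \leq M^2 a^p\,\E\,|\Pi Z|^{2p} \, \leq \, M^2 a^p (D+2p)^p.
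\end{aligned}
\end{equation}

{\sl Step 3: The cutoff.} Define
$$
\chi(x) = \sum_{k=m}^{4m} \binom{4m}{k} z^k (1-z)^{4m-k}, \qquad z = e^{-|x|^2/(2ms)}.
$$
This is the probability of at least $m$ successes in $4m$ trials with success
probability $z$. Hence $0 \leq \chi \leq 1$. On $B$ we have $z > 1/2$, so
$1 - \chi \leq e^{-m/2}$ there, by Hoeffding's inequality. As $\Pi$ maps $B$ into itself,
\begin{equation}\tag{4.4}
\|(1-\chi)\,\lambda'\|_{\TV} \leq \tau + 2e^{-m/2}.
\end{equation}
On the other hand, $\chi = \sum_{l=m}^{4m} c_l z^l$ with $\sum |c_l| \leq 3^{4m}$.
Each $z^l$ here is a weight from Step 2, with $a = l/(ms) \in [1/s,4m]$. By (4.3),
$$
\|(\chi\lambda') * \gamma_s\|_{\TV} \leq 3^{4m}\,\big(4m\,(D+2p)\big)^{p/2} M
\leq e^{Am} M.
$$
Adding this to (4.2) and (4.4) completes the proof.
\qed

\vskip4mm
The second bound is the Plancherel argument of \cite{B-G1}, \cite{B-G2}, applied to
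Gaussian kernels.

\vskip4mm
{\bf Lemma 4.2.} {\sl For all $s,R>0$, with $C$ depending on $p$ only,
$$
V(s) \, \leq \, \rho\{|x|>R\} + 2\,\P\{s|Z|^2 > R^2\} +
C^d M\,(sd)^{-p/2}\Big(\frac{R^2}{sd}\Big)^{d/4}.
$$
}

{\bf Proof.} Let $f$ be the density of $\lambda * \gamma_s$. The first two terms bound
the integral of $|f|$ over $|x|>2R$. The ball $|x| \leq 2R$ has volume at most
$(8\pi e R^2/d)^{d/2}$, while, by (2.2),
$$
\int f^2\,dx \leq \frac{M^2}{(2\pi)^d} \int |\xi|^{2p} e^{-s|\xi|^2}\,d\xi
\leq M^2\,(4\pi s)^{-d/2}\Big(\frac{d+2p}{2s}\Big)^p.
$$
Apply Cauchy's inequality on this ball and absorb the factor $(d(d+2p))^{p/2}$ in $C^d$.
\qed

\vskip7mm
\section{{\bf Special Weights}}

\noindent
We turn to the lower bound. It requires weights on a separated set which cancel well
inside every thin slab. The order of cancellation in the next lemma corresponds to
Matou\v{s}ek's bound on the discrepancy of half-spaces \cite{M}. We need a constant which
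is at most exponential in the dimension, but the weights may be arbitrary real numbers.
This permits a short proof by the Gaussian method of Gluskin \cite{Gl} and
Giannopoulos \cite{Gi}. In this section $C$ denotes absolute constants.

\vskip4mm
{\bf Lemma 5.1.} {\sl Let $n \geq 1$ and $0<\delta \leq 1$, and let $y_1,\dots,y_N$ be
a maximal $\delta$-separated subset of the unit ball of $\R^n$. There are real numbers
$a_j$ with $\sum_j |a_j| = 1$ such that
\begin{equation}\tag{5.1}
\Big|\sum_{j=1}^N a_j\,G\Big(\frac{\left<y_j,e\right>}{\delta} + b\Big)\Big|
\leq C^n\,\delta^{(n+1)/2}
\end{equation}
for all unit vectors $e$, all $b \in \R$, and all $C^1$-smooth functions $G$ satisfying
$|G(z)| + |G'(z)| \leq (1+|z|)^{-2}$.
}

\vskip4mm
We use two known facts about a standard normal vector $g$ in $\R^N$. By Royen's Gaussian
correlation inequality \cite{R},
$\P\{g \in \bigcap_i F_i\} \geq \prod_i \P\{g \in F_i\}$ for finitely many closed convex
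sets $F_i$ which are symmetric about the origin. By Dudley's theorem \cite{D}, if a set
$F \subset \R^N$ contains the origin and can be covered by $N(h)$ Euclidean balls of
radius $h$, then
$\E \sup_{x \in F} |\left<g,x\right>| \leq C\int_0^\infty \sqrt{\log N(h)}\,dh$.

\vskip4mm
{\bf Proof.} Let ${\mathcal G}$ be the class of 1-Lipschitz functions vanishing outside
$[-1,1]$. The partition of unity $(1-|z-i|)_+$, $i \in \Z$, represents $G(z+b)$ as a
combination of integer translates of functions in ${\mathcal G}$, with coefficients whose
absolute values add up to at most $C$. So it is enough to get (5.1) for
$G \in {\mathcal G}$ and integers $b$. We may assume that $|b| \leq 1 + 1/\delta$, since
otherwise the sum vanishes.

Comparison of volumes shows that $N \geq \delta^{-n}$, that the unit sphere has a
$\delta$-net with at most $C^n\delta^{-(n-1)}$ points, and that a slab of width $4\delta$
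contains at most $N' = C^n \delta^{-(n-1)}$ of the points $y_j$. For $e_0$ in the net and
$b$ as above, consider the semi-norm
$$
S(a) = \sup\Big\{\Big|\sum_j a_j\,G\Big(\frac{\left<y_j,e\right>}{\delta} + b\Big)\Big|: \
G \in {\mathcal G}, \ |e - e_0| \leq \delta\Big\}.
$$
The number $K$ of these semi-norms is at most $C^n N$. Each of them involves at most $N'$
coordinates, namely those with $|\left<y_j,e_0\right> + b\delta| \leq 2\delta$.

For $0<h\leq 1$, the class ${\mathcal G}$ has an $h$-net in the uniform norm with at most
$e^{C/h}$ elements \cite{K-T}. The ball $|e-e_0| \leq \delta$ has an $h\delta$-net with
at most $(3/h)^n$ elements. Replacing $(G,e)$ with the nearest points of these nets moves
the vector of coefficients in $S$ by at most $2h\sqrt{N'}$. All such vectors have length
at most $\sqrt{N'}$. By Dudley's theorem,
$$
\E\,S(g) \leq C\sqrt{N'} \int_0^1 \Big(\frac{1}{h} + n\log\frac{3}{h}\Big)^{1/2} dh
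\leq H, \qquad H = C^n\,\delta^{-(n-1)/2}.
$$

Put $\Lambda = 2\max(1,K/N)$. By Markov's inequality, each event $S(g) \leq \Lambda H$
has probability at least $1 - 1/\Lambda \geq e^{-2/\Lambda}$. By Royen's inequality, all
$K$ events hold together with probability at least $e^{-2K/\Lambda} \geq e^{-N}$.
On the other hand, bounding the Gaussian density by its maximum,
$$
\P\Big\{\sum_j |g_j| \leq \frac{N}{10}\Big\} \leq (2\pi)^{-N/2}\,\frac{(N/5)^N}{N!}
\leq \Big(\frac{e}{5\sqrt{2\pi}}\Big)^N < e^{-N}.
$$
Hence some $g$ with $\sum |g_j| > N/10$ satisfies all the constraints. For
$a = g/\sum |g_j|$, every semi-norm is then at most
$10\Lambda H/N \leq C^n \delta^{(n+1)/2}$.
\qed

\vskip7mm
\section{{\bf Measures Carried by Rays}}

\noindent
We place these weights on rays issuing from the origin. A projection then mainly sees
the rays which are almost orthogonal to its direction. A similar conical geometry
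underlies the oscillating densities of \cite{Zi}. For $p=1$, and with constants depending
on $d$, the next statement is contained in \cite{NW-S} and \cite{Zi}. For our purposes it
is essential that the constant does not depend on $d$. In this section $c$ and $C$ depend
on $p$ only.

\vskip4mm
{\bf Proposition 6.1.} {\sl Let $p \geq 1$, $d \geq 2$ and $0<\ep \leq 1$. There are
probability measures $\mu,\nu$ on the unit ball of $\R^d$ and a smooth function $u$
such that
$$
M_p(\mu,\nu) \leq \ep, \qquad \int u\,d(\mu - \nu) \geq c\,\ep^{2p/(2p+d)},
$$
and $|\partial_{v_1} \cdots \partial_{v_p} u| \leq 1$ for all unit vectors
$v_1,\dots,v_p$. In particular, $u \in U_p$.
}

\vskip4mm
{\bf Proof.} Let $0<\delta\leq 1$, and take $y_j$ and $a_j$ from Lemma 5.1 with $n = d-1$.
Put
$$
k = p+2, \qquad h = \frac{\delta}{2k}, \qquad y_{jl} = y_j + lh\,e_1 \quad (0 \leq l \leq k),
$$
where $e_1$ is the first basis vector of $\R^n$. The points $y_{jl}$ are $h$-separated
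and have norms at most $3/2$. Fix a random variable $\xi$ with a $C^\infty$-smooth density
$\varphi$ supported on $[\frac{1}{4},\frac{1}{2}]$. Let $\pi_y$ be the distribution of
$\xi \cdot (y,1)$ in $\R^d = \R^n \times \R$, and define
$$
\lambda = 2^{1-k} \sum_{j=1}^N a_j \sum_{l=0}^k (-1)^l \binom{k}{l}\,\pi_{y_{jl}}.
$$
The measures $\pi_{y_{jl}}$ are carried by disjoint segments in the unit ball. So
$\lambda$ has total mass 0 and total variation 2. Its positive and negative parts
$\mu$ and $\nu$ are thus probability measures.

\vskip2mm
{\sl Step 1: The test function.}
Let $\psi(z) = \psi_0(|z|^2)$, $z \in \R^n$, where $\psi_0$ is a fixed smooth function
such that $\psi(0) = 1$ and $\psi(z) = 0$ for $|z| \geq 1/20$. Let $\psi_1$ be a fixed
smooth function supported on $[\frac{1}{8},1]$ and equal to 1 on
$[\frac{1}{4},\frac{1}{2}]$. For $x = (x',x_d)$, put
$$
u_0(x) = \psi_1(x_d) \sum_j {\rm sign}(a_j)\,\psi\Big(\frac{x' - x_d\,y_j}{h}\Big).
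$$
In the region $x_d \geq 1/8$ the summands have disjoint supports. On the segment carrying
$\pi_{y_{jl}}$, the function $u_0$ equals ${\rm sign}(a_j)$ if $l=0$, and vanishes if
$l \geq 1$. Hence $\int u_0\,d\lambda = 2^{1-k}$.

The linear maps $x \mapsto x' - x_d\,y_j$ have norms at most 2. On the support of $\psi$,
all derivatives of $|z|^2$ along unit vectors are bounded by 2. The chain rule therefore
gives $|\partial_{v_1} \cdots \partial_{v_p} u_0| \leq Ch^{-p}$ for unit vectors $v_i$,
with no dependence on $d$. So a multiple $u$ of $u_0$ has the required derivative bounds
and satisfies
\begin{equation}\tag{6.1}
\int u\,d\lambda \geq c\,\delta^p.
\end{equation}

{\sl Step 2: The projections.}
Let $\theta = (\theta',\theta_d)$ be a unit vector, and let $v$ be a smooth function on
the line with $|v^{(p)}| \leq 1$. If $\theta' = 0$, then $\lambda_\theta = 0$.
Otherwise put
$$
e = \frac{\theta'}{|\theta'|}, \qquad \sigma = \delta\,|\theta'|, \qquad
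b = \frac{\theta_d}{\sigma}, \qquad w(z) = \sigma^{-p}\,\E\,v(\sigma \xi z).
$$
Then
\begin{equation}\tag{6.2}
\int v\,d\lambda_\theta = 2^{1-k}\sigma^p \sum_j a_j\,
G\Big(\frac{\left<y_j,e\right>}{\delta} + b\Big), \qquad
G(z) = \sum_{l=0}^k (-1)^l \binom{k}{l}\,w\Big(z + \frac{l\left<e_1,e\right>}{2k}\Big).
\end{equation}
We have $w^{(p)}(z) = \E\,\xi^p v^{(p)}(\sigma\xi z)$, so $|w^{(p)}| \leq 1$.
For $z \neq 0$, a change of variable gives
$$
w^{(p)}(z) = \int v^{(p)}(\sigma y)\,\frac{1}{|z|}\,\Big(\frac{y}{z}\Big)^p
\varphi\Big(\frac{y}{z}\Big)\,dy.
$$
Differentiating the kernel, we get $|w^{(p+i)}(z)| \leq C|z|^{-i}$ for $i = 2,3$.

Up to sign, $G$ and $G'$ are the $k$-th differences of $w$ and $w'$ with a step of size
at most $1/(2k)$. Since $k \geq p$ and $|w^{(p)}| \leq 1$, both are bounded by $C$.
For $|z| \geq 1$, they are also bounded by the maxima of $|w^{(p+2)}|$ and $|w^{(p+3)}|$
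on $[z - \frac{1}{2},z + \frac{1}{2}]$. Hence $|G(z)| + |G'(z)| \leq C(1+|z|)^{-2}$.
Applying Lemma 5.1 in (6.2) and using $\sigma \leq \delta$, we obtain
$$
M_p(\mu,\nu) \leq C_0^d\,\delta^{p + d/2}
$$
with some $C_0 \geq 1$ depending on $p$ only. For
$\delta = C_0^{-2}\,\ep^{2/(2p+d)}$ the right-hand side is at most $\ep$, and (6.1) gives
the remaining claim.
\qed

\vskip4mm
For $p=1$, the missing factor $\sqrt{d}$ comes from placing this example in a suitable
subspace.

\vskip4mm
{\bf Proof of Proposition 1.4.} Let $m = \lfloor d/2 \rfloor$. By Kashin's theorem
\cite{K}, there is a linear isometry $O:\R^m \to \R^d$ such that
$\|Ox\|_1 \geq c_0\sqrt{d}\,|x|$ for all $x$, with an absolute $c_0>0$. Take $\mu,\nu,u$
from Proposition 6.1 in dimension $m$, with $p=1$ and $\ep = e^{-d}$. Then
$\int u\,d(\mu-\nu) \geq ce^{-4}$. The function $Ox \mapsto c_0\sqrt{d}\,u(x)$ is
1-Lipschitz for the $\ell_1$-norm. It extends to $\R^d$ with the same property, and the
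extension is a uniform limit of functions in $U_1$. So
$\zeta_1(O\mu,O\nu) \geq c_0 c\,e^{-4}\sqrt{d}$. Since $|O^T\theta| \leq |\theta|$, we
also have $M_1(O\mu,O\nu) \leq e^{-d}$.
\qed

\vskip7mm
\section{{\bf Proof of Theorem 1.1}}

\noindent
Let $u \in U_p$, $t = 1/\log(1/M)$ and $s \geq t$. The function $P_s u$ is entire, so its
Taylor series at the origin converges uniformly on the unit ball. Since $T_n = 0$ for
$n<p$,
$$
\int P_s u\,d\lambda = \sum_{k=0}^\infty
\frac{\left<\nabla^{p+k} P_s u(0),T_{p+k}\right>}{(p+k)!}.
$$
By Cauchy's inequality, Lemma 3.2 and (2.3),
$$
\Big(\int P_s u\,d\lambda\Big)^2
\leq d^p \sum_{k=0}^\infty \frac{k!\,\|T_{p+k}\|^2}{s^k\,((p+k)!)^2}
\leq 2Md^p \sum_{k=0}^\infty \frac{t^{-k}}{(p+k)!}
\leq 2M\,(td)^p\,e^{1/t} = 2\,(td)^p.
$$
In view of (3.1), this gives
$|\int (I-Q_t)u\,d\lambda| \leq (2^r - 1)\sqrt{2}\,(td)^{p/2}$. By Lemma 3.1 and
$\|\lambda\|_{\TV} \leq 2$, we also have $|\int Q_t u\,d\lambda| \leq \sqrt{2}\,(td)^{p/2}$.
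As $r \leq (p+1)/2$, we conclude that
$$
\zeta_p(\mu,\nu) \leq 2^{r + 1/2}\,(td)^{p/2} \leq 2\,(2td)^{p/2}.
$$
\qed

\vskip7mm
\section{{\bf Proof of Theorem 1.2}}

\noindent
Write $L = \log(1/\ep)$.

\vskip2mm
{\sl Step 1: The lower bound.}
If $L \geq d$, it follows directly from Proposition 6.1. If $L<d$, put
$m = \max(2,\lceil L \rceil)$. Then $L \leq m \leq \min(d,3L)$, because $L \geq \log 2$.
Proposition 6.1 in dimension $m$ provides $\mu,\nu,u$ with $M_p(\mu,\nu) \leq \ep$ and
$\int u\,d(\mu-\nu) \geq ce^{-2p}$.

Choose $m$ disjoint blocks of $k = \lfloor d/m \rfloor$ coordinates in $\R^d$. Let
$O:\R^m \to \R^d$ be the isometry which sends the $i$-th basis vector to $k^{-1/2}$ times
the indicator of the $i$-th block. Then $M_p(O\mu,O\nu) \leq \ep$, and the function
$k^{p/2}\,u(O^T x)$ belongs to $U_p$ on $\R^d$. Consequently,
$$
\zeta_p(O\mu,O\nu) \geq ce^{-2p}\,k^{p/2} \geq ce^{-2p}\,\Big(\frac{d}{6L}\Big)^{p/2}.
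$$
This implies the left inequality in (1.3), since $1 + d/L \leq 2d/L$ and $\ep^\beta \leq 1$.

\vskip2mm
For the upper bound we may assume that $\eta = q-p \leq 1$, as the classes $\PP_q(1)$
decrease with $q$. Let $\mu,\nu \in \PP_q(1)$ and $M \leq \ep$. From now on, constants
depend on $p$ and $q$ only.

\vskip2mm
{\sl Step 2: The logarithmic bound.} We claim that, for all $d \geq 1$ and $0<\ep<1$,
\begin{equation}\tag{8.1}
\zeta_p(\mu,\nu) \leq C\,(d/L)^{p/2}.
\end{equation}
Let $A$ be the constant in Proposition 4.1. If $L \leq A+1$, use (1.2). Otherwise put
$m = \lfloor L/(A+1) \rfloor$, so that $e^{Am}\ep \leq e^{-m}$, and apply Proposition 3.3
with $t = 1/m$. Since $ms_j = 2^j$, Proposition 4.1 and Markov's inequality give
$$
V(s_j) \leq 6 \cdot 2^{-jq/2} + 5e^{-m/2}.
$$
Hence, by (3.3),
$$
\sum_{0 \leq j<J} s_j^{p/2}\,V(s_j) \leq 6\,m^{-p/2} \sum_{j \geq 0} 2^{-j\eta/2}
+ 10\,m^{p^2/(2\eta)}\,e^{-m/2} \leq Cm^{-p/2}.
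$$
Also, $\|T_p\| \leq \sqrt{2\,p!\,\ep} \leq Cm^{-p/2}$ by (2.2). As $m \geq L/(2A+2)$,
(8.1) follows.

\vskip2mm
{\sl Step 3: The H\"older bound.}
Let $0<\delta \leq 1/4$, and apply Proposition 3.3 with $t = \delta^2/d$, so that
$s_j d = 2^j\delta^2$. We bound $V(s_j)$ by Lemma 4.2 with the radius given by
$$
R_j^2 = \max(2^{\kappa j},\,2^j\delta), \qquad \kappa = \frac{p+q}{2q} < 1,
$$
and estimate the contributions of its three terms to $\sum_{j<J} (s_j d)^{p/2}\,V(s_j)$.

Since $\rho\{|x|>R_j\} \leq 2 \cdot 2^{-\kappa jq/2}$, the first contribution is at most
$2\delta^p \sum_j 2^{-j\eta/4} \leq C\delta^p$.

Next, $R_j^2/s_j \geq d/\delta$ and $\E\,e^{|Z|^2/4} = 2^{d/2}$, so
$$
\P\{s_j|Z|^2 > R_j^2\} \leq 2^{d/2}\,e^{-d/(4\delta)} \leq e^{-d/(8\delta)}
\leq e^{-1/(8\sqrt{t})}.
$$
By (3.3), the second contribution is at most
$4d^{p/2}\,t^{-p^2/(2\eta)}\,e^{-1/(8\sqrt{t})} \leq C\,(td)^{p/2} = C\delta^p$.

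The third one does not exceed
$$
C^d \ep \sum_{0 \leq j<J} \big(2^{-(1-\kappa)jd/4}\,\delta^{-d/2} + \delta^{-d/4}\big).
$$
By (3.3), $J \leq C\log(2d/\delta^2) \leq C'd\,\delta^{-d/4}$, so the last sum is at most
$Cd\,\delta^{-d/2}$. Finally, $d^{p/2}\|T_p\| \leq (pd)^p\,\ep$ by (2.2). Absorbing powers
of $d$ in the exponential factor, we find $C_1 \geq 1$ such that
\begin{equation}\tag{8.2}
\zeta_p(\mu,\nu) \leq C_1\delta^p + C_1^d\,\ep\,\delta^{-d/2}, \qquad 0<\delta \leq 1/4.
\end{equation}

Take $\delta = C_1^2\,\ep^{2/(2p+d)}$. If $\delta \leq 1/4$, then (8.2) gives
$\zeta_p(\mu,\nu) \leq (C_1^{2p+1} + 1)\,\ep^\beta$. If $\delta > 1/4$, then
$\ep^\beta > (4C_1^2)^{-p}$, and (8.1) gives
$\zeta_p(\mu,\nu) \leq C\,(d/L)^{p/2}\,\ep^\beta$. In either case the right inequality in
(1.3) holds.
\qed

\vskip4mm
{\bf Proof of Corollary 1.3.} Orthogonal maps preserve $M_p$ and $\PP_q(1)$, so the upper
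bound is (8.1) with $\ep = M$. For the lower bound, fix a unit vector $\theta$ and let $O$
send it to $d^{-1/2}(1,\dots,1)$. If $v$ is smooth and $|v^{(p)}| \leq 1$, the function
$d^{p/2}\,v\big((x_1 + \dots + x_d)/\sqrt{d}\,\big)$ belongs to $U_p$. Its integral over
$O\mu - O\nu$ equals $d^{p/2}\int v\,d(\mu_\theta - \nu_\theta)$.
\qed

\vskip4mm
{\bf Remark 8.1.} Let $\widetilde\zeta_p$ be defined by the test functions with
$|\partial_{v_1} \cdots \partial_{v_p} u| \leq 1$ for all unit vectors $v_i$. Under the
assumptions of Theorem 1.2, the corresponding modulus lies between $c\,\ep^\beta$ and
$C\ep^\beta$, with constants independent of $d$. The lower bound is Proposition 6.1.
For $L \geq d$, the upper bound follows from $\widetilde\zeta_p \leq \zeta_p$ and (1.3).
For $L<d$, it follows from $\widetilde\zeta_p \leq 2/p!$ and $\ep^\beta \geq e^{-2p}$.

\vskip5mm
\begin{thebibliography}{D-W-Y-Z}

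\bibitem[B-G1]{B-G1} Bobkov, S. G.; G\"otze, F. Quantified Cram\'er-Wold continuity
theorem for the Kantorovich transport distance. arXiv:2412.10276.

\bibitem[B-G2]{B-G2} Bobkov, S. G.; G\"otze, F. A quantitative Cram\'er-Wold theorem for
Zolotarev distances. arXiv:2506.17745.

\bibitem[C-F-M-W]{C-F-M-W} Carlier, G.; Figalli, A.; M\'erigot, Q.; Wang, Y. Sharp
comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

\bibitem[C-W]{C-W} Cram\'er, H.; Wold, H. Some theorems on distribution functions.
J. London Math. Soc. 11 (1936), 290--294.

\bibitem[D-W-Y-Z]{D-W-Y-Z} Doss, N.; Wu, Y.; Yang, P.; Zhou, H. H. Optimal estimation of
high-dimensional Gaussian location mixtures. Ann. Statist. 51 (2023), 62--95.

\bibitem[D]{D} Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity
of Gaussian processes. J. Funct. Anal. 1 (1967), 290--330.

\bibitem[Gi]{Gi} Giannopoulos, A. A. On some vector balancing problems. Studia Math. 122
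(1997), 225--234.

\bibitem[Gl]{Gl} Gluskin, E. D. Extremal properties of orthogonal parallelepipeds and
their applications to the geometry of Banach spaces. Math. USSR-Sb. 64 (1989), 85--96.

\bibitem[H-Q]{H-Q} Hahn, M. G.; Quinto, E. T. Distances between measures from
1-dimensional projections as implied by continuity of the inverse Radon transform.
Z. Wahrsch. Verw. Gebiete 70 (1985), 361--380.

\bibitem[I-S]{I-S} Ingster, Yu. I.; Suslina, I. A. Nonparametric goodness-of-fit testing
under Gaussian models. Lecture Notes in Statistics 169, Springer, 2003.

\bibitem[K]{K} Kashin, B. S. The widths of certain finite-dimensional sets and classes of
smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334--351.

\bibitem[K-T]{K-T} Kolmogorov, A. N.; Tikhomirov, V. M. $\ep$-entropy and $\ep$-capacity
of sets in function spaces. Uspekhi Mat. Nauk 14 (1959), no. 2, 3--86.

\bibitem[M]{M} Matou\v{s}ek, J. Tight upper bounds for the discrepancy of half-spaces.
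Discrete Comput. Geom. 13 (1995), 593--601.

\bibitem[NW-S]{NW-S} Niles-Weed, J.; Shkrob, J. Nearly sharp comparison results for sliced
and max-sliced Wasserstein distances. arXiv:2608.13374.

\bibitem[R]{R} Royen, T. A simple proof of the Gaussian correlation conjecture extended to
some multivariate gamma distributions. Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem[V-W]{V-W} Vempala, S.; Wang, G. A spectral algorithm for learning mixture models.
J. Comput. System Sci. 68 (2004), 841--860.

\bibitem[Zi]{Zi} Zighem, A. Sharp comparisons of Wasserstein distances with their sliced
variants. arXiv:2612.02888.

\bibitem[Zo]{Zo} Zolotarev, V. M. Approximation of distributions of sums of independent
random variables with values in infinite-dimensional spaces. Theory Probab. Appl. 21
(1976), 721--737.

\end{thebibliography}

\end{document}
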